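# Long-Term Policy Impact Estimation with Time Reversal

Claude

*Autonomous unpublished manuscript*

A policy is usually judged by outcomes that arrive long after its pilot experiment has ended. Surrogate methods forecast these outcomes from early measurements, but they assume that those measurements carry the whole effect, and they do not say how long the pilot must run. We address both issues when units follow a hidden Markov process with unknown causal structure and an arbitrary state space. The answers depend on how far the process is from being time-reversible. If it is reversible, surrogacy is testable: surrogates are valid for every treatment if and only if one conditional independence holds in untreated historical data. The same data identify the worst-case bias of every surrogate index. For fixed overlap, they also yield an estimator within a constant factor of the best one that knows the entire causal model. For general dynamics, we determine the required duration of the experiment up to constants. Predicting $L$ periods ahead with $n$ units takes
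$$T\asymp\min\Big\{L,\ \sqrt{L\Lambda}+\frac{L\Lambda}{\log n}\Big\}$$
periods. Here $\Lambda$ is the sum of the number of bits read by the outcome, the logarithm of an overlap constant, and the irreversibility accumulated over $L$ periods. An explicit formula attains this bound without fitting a model.

*Key words*: causal inference; surrogates; long-term policy effects; hidden Markov models; time reversibility

## 1. Introduction

An agency that subsidizes healthy food wants to know whether diets will remain healthier years later. It must usually decide whether to expand the program after a few quarters. Training programs and online platforms face the same mismatch between the horizon of a decision and the length of an experiment.

The standard response is the surrogate index of Athey et al. (2019), which builds on Prentice (1989). One predicts the long-term outcome from short-term variables in a historical sample and then compares the predictions across experimental arms. Kaynar and Mitrofanov (n.d.) propose choosing these variables by learning a causal graph from the two samples. Their guarantee assumes faithfulness, no hidden confounders, and no direct edge from the treatment to the outcome. They close by asking how to accommodate confounding, how to handle lasting interventions, and how much short-term data is enough.

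The main obstacle is hidden state. A treatment may change a habit that early measurements reflect only weakly. Existing remedies use proxies or instruments together with completeness conditions (Imbens et al. 2022, Hung and Chen 2026, Liu and Ghassami 2026). Methods for lasting interventions assume that the measured variables summarize the relevant state (Huang et al. 2023, Tran et al. 2023).

In this work, we place no restriction on the size of the hidden state or on how it is measured. We restrict only how differently it behaves forward and backward in time. An effect that stays invisible and then appears on schedule needs an internal clock, and nearly reversible dynamics make poor clocks. We turn this observation into a test for surrogates and a sharp bound on experiment length.

### 1.1. Contributions

- *A test for surrogacy.* Under reversibility, surrogates are valid for all treatments exactly when they separate the outcome from the time-reversed surrogates and outcome. The worst-case bias of any index is the square root of an observable covariance (Theorem 1). Faithfulness, causal sufficiency and completeness are not needed.

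- *An optimal index for each reversible model.* We characterize the minimax error for each such model and each outcome through the historical distribution alone (Theorem 2). We also give finite-sample confidence intervals that remain valid after surrogate selection (Proposition 1).

- *The required length of an experiment.* We prove matching upper and lower bounds across the whole range from reversible to arbitrary dynamics (Theorem 3). The upper bound also covers lasting interventions. The lower bound holds even when the causal model is known.

§2 gives background and §3 states the problem. §4 treats surrogate learning, and §5 treats experiment length. §6 gives an illustration and §7 concludes. All proofs are in the appendix.

## 2. Hidden Markov Models and Time Reversal

Let $(H_t)_{t\in\mathbb Z}$ be a stationary Markov chain on a standard Borel space, with transition kernel $P$ and stationary law $\pi$. We observe a finite-valued function $X_t=x(H_t)$. The state may contain permanent traits, evolving confounders and measurement noise. Read backward, the process is a Markov chain with kernel $P^*$.

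**Definition 1 (Irreversibility).** Let $p_z,p_z^*$ be densities of $P(z,\cdot),P^*(z,\cdot)$ with respect to a common measure. The *irreversibility* of the chain is
$$\operatorname*{ess\,sup}_z\ \frac12\int\frac{(p_z-p_z^*)^2}{p_z+p_z^*}\in[0,1].$$
The chain is *reversible* when this number is zero.

### 2.1. Reversible Models

Every stationary two-state chain and every stationary scalar Gaussian AR(1) process is reversible. So is every stationary chain that moves only between adjacent levels of an ordered scale, a structure used for customer relationships by Netzer et al. (2008). Reversibility is preserved by combining independent components and by adding conditionally independent measurement noise. It is also preserved by arbitrary permanent heterogeneity, so each unit may follow its own reversible chain.

### 2.2. Related Methods

A finite hidden Markov process is determined by a number of periods that grows with its number of states (Blackwell and Koopmans 1957). Policy evaluation with general hidden states relies on mixing (Hu and Wager 2023) or on using the past as a sufficiently rich instrument (Uehara et al. 2022). Our results need neither a bound on the number of states nor these conditions.

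Several of our ingredients are classical. The identity behind §4 is reflection positivity (Osterwalder and Schrader 1973), which here plays the role of a test–retest covariance. Hansen and Scheinkman (1995) use time reversal to obtain econometric moment conditions. Theorem 2 follows the duality approach of Donoho and Liu (1991) and Juditsky and Nemirovski (2009).

§5 builds on the Chebyshev expansion of Newman and Rivlin (1976) and Carne (1985), which we apply to outcomes with several readings and to irreversible chains. A logarithmic extrapolation range also appears in species prediction (Orlitsky et al. 2016). The idea that temporal precision and asymmetry require irreversibility comes from stochastic thermodynamics (Barato and Seifert 2015, Ohga et al. 2023).

## 3. Problem Setup

The intervention ends in period $0$. The long-term outcome $Y\in[0,1]$ is a known function of $(X_0,\dots,X_L)$. The experiment has $n\ge3$ independent units in each arm $w\in\{0,1\}$. It records a function $S$ of $(X_0,\dots,X_T)$, where $1\le T\le L$. The target is
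$$\tau=E_1[Y]-E_0[Y],$$
where $E_w$ is expectation under $do(W=w)$.

The observational sample consists of independent trajectories of the stationary process over periods $-L,\dots,L$. It contains no treatment variable. Expectations without a subscript refer to this population, and $\|\cdot\|$ is the norm of $L^2(\pi)$.

### 3.1. Assumptions Linking the Two Samples

**Assumption 1 (Treatment Acts on the State).** Treatment is randomized. In arm $w$, the state $H_0$ has a density $f_w$ with respect to $\pi$, and it then evolves according to $P$.

The treatment may change any hidden component, including permanent ones. It may therefore affect $Y$ through paths that bypass all recorded variables.

**Assumption 2 (Overlap).** $\|f_0\|,\|f_1\|\le\Gamma$ for a given $\Gamma\ge2$.

**Assumption 3 (Bounded Irreversibility).** The irreversibility of the chain is at most $\sigma\in[0,1]$.

Assumption 3 is vacuous when $\sigma=1$. For a given model and outcome, define the *oracle risk*
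$$\mathcal R=\inf_{\hat\tau}\ \sup_{\|f_0\|,\|f_1\|\le\Gamma}\ \big(E_{f_0,f_1}(\hat\tau-\tau)^2\big)^{1/2}.$$
The estimator here may use $P$, $\pi$ and $x$. Lower bounds on $\mathcal R$ therefore apply to every structure learning method, with any amount of observational data.

## 4. Surrogate Learning with Time-Reversed Observational Data

For a function $G$ of $(X_0,X_1,\dots,X_L)$, let $\bar G$ be the same function applied to $(X_0,X_{-1},\dots,X_{-L})$. An *index* is a real function $h=h(S)$. Its residual is $R_h=Y-h$, and it reports the effect $\tau_h=E_1[h]-E_0[h]$. Its worst-case bias per unit of treatment strength is
$$\beta(h)=\sup_{f_0\ne f_1}\frac{|\tau-\tau_h|}{\|f_1-f_0\|}.$$
We write $\operatorname{osc}(G)=\max G-\min G$ and $a_+=\max\{a,0\}$.

**Theorem 1 (Testability of Surrogacy).** *Suppose Assumptions 1 and 3 hold.*

*(i) For every index $h$,*
$$\Big|\beta(h)-\operatorname{Cov}(R_h,\bar R_h)_+^{1/2}\Big|\le\operatorname{osc}(R_h)\sqrt{2\sigma L}.$$
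*If $\sigma=0$, then $\beta(h)^2=\operatorname{Cov}(R_h,\bar R_h)$.*

*(ii) Let $\sigma=0$. The conditional law of $Y$ given $S$ equals its observational counterpart under every treatment if and only if, in the observational population,*
$$Y\perp\!\!\!\perp(\bar S,\bar Y)\mid S.$$

Part (ii) reduces surrogacy and comparability, for all treatments at once, to one conditional independence that does not involve the treatment. Under reversibility, a unit's past is a conditionally independent replicate of its future. Any hidden variable that moves the forward residual moves the backward residual equally, so its contribution to their covariance is a square and cannot cancel.

**Remark 1.** Some restriction on the dynamics is necessary. Any stationary observed process can be generated by taking $H_t$ to be its entire trajectory, shifted by $t$. In that model $\beta(h)^2=\operatorname{Var}(R_h)$. Without a restriction, historical data can thus certify only an index that predicts $Y$ perfectly up to a constant.

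We next show that time reversal also determines the best attainable accuracy. For $\sigma=0$, define
$$\rho_n^2=\min_h\Big\{\operatorname{Cov}(R_h,\bar R_h)+\frac1n\big(E[h^2\bar h^2]\big)^{1/2}\Big\}.\tag{1}$$
This quantity depends only on the observational law.

**Theorem 2 (Optimality for Every Reversible Model).** *Suppose Assumptions 1–3 hold with $\sigma=0$. Then*
$$\rho_n/8\le\mathcal R\le\sqrt2\,\Gamma\rho_n.$$
*The difference of arm means of a minimizer of (1) satisfies the upper bound.*

Revealing the causal graph, its hidden variables and all its parameters therefore improves the worst-case error by at most the factor $8\sqrt2\,\Gamma$.

For finite samples, let $\phi_1(S),\dots,\phi_p(S)\in[0,1]$ be candidate surrogates. Put $\Phi=(Y,\phi_1,\dots,\phi_p)$ and $h_a=\sum_ja_j\phi_j$. Step 2 below is borrowed from Datta and Zou (2017).

**Algorithm 1: Surrogate Selection by Time Reversal**

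*Input:* $N$ observational trajectories, the experimental sample, $\Gamma$, and a level $\alpha$.

*Initialization:* $\eta_m=\sqrt{\log(2(p+3)^2/\alpha)/(2m)}$ for $m\in\{n,N\}$.

1. Compute the empirical cross-covariance matrix of $\Phi$ and $\bar\Phi$.
2. Let $\tilde G$ be a nearest symmetric positive semidefinite matrix in the entrywise maximum norm.
3. With $v=(1,-a)$, let $\hat a$ minimize the convex function
$$\Delta(a)=\sqrt2\,\Gamma\big(v^\top\tilde Gv+6\eta_N\|v\|_1^2\big)^{1/2}+2\eta_n\|a\|_1.$$
4. Return the difference $\hat\tau$ of arm means of $h_{\hat a}$, and the interval $\hat\tau\pm\Delta(\hat a)$.

**Proposition 1.** *Suppose Assumptions 1–3 hold with $\sigma=0$. With probability at least $1-\alpha$,*
$$|\hat\tau-\tau|\le\Delta(\hat a)\le\min_a\Big\{\sqrt2\,\Gamma\big[\beta(h_a)+\sqrt{12\eta_N}\,(1+\|a\|_1)\big]+2\eta_n\|a\|_1\Big\}.$$

Coverage holds for all $a$ simultaneously. One may therefore fix a list of candidates in advance, rerun the algorithm as they become available, and stop when the interval is short enough.

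## 5. Long-Term Treatment Effect Identification and Experiment Length

We now ask how far an experiment can see in the worst case. Throughout this section, $S=(X_0,\dots,X_T)$ and $\sigma$ is arbitrary.

**Definition 2 (Outcome Complexity).** An outcome *reads at most $b$ bits* if
$$Y=F\big(g_1(X_{t_1}),\dots,g_k(X_{t_k})\big),\qquad 0\le t_1<\dots<t_k\le L,$$
where $F$ takes values in $[0,1]$, each $g_i$ maps into a set with at least two elements, and the product of these sets has at most $2^b$ elements. In particular, $1\le k\le b$.

Define
$$M=\min\{T,\log n\},\qquad\Lambda=b+\log\Gamma+\sigma L.$$
The following estimator evaluates the outcome on compressed schedules that fit inside the experiment, and takes a signed average. Let $\mathsf T_j$ be the Chebyshev polynomial defined by $\mathsf T_j(\cos\theta)=\cos j\theta$.

**Algorithm 2: Compressed-Schedule Index**

*Input:* the definition of $Y$ and the experimental sample.

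1. Set $K=\lfloor M/5\rfloor$. If $K<k$, return $0$.
2. Set $d=\lfloor T/(2K)\rfloor$ and $t_0=0$. Write $t_i-t_{i-1}=dm_i+e_i$ with $0\le e_i<d$.
3. Let $J_1,\dots,J_k$ be independent, with $J_i$ the absolute value of a simple random walk after $m_i$ steps. Expand
$$E\Big[\mathbf 1\Big\{\sum_iJ_i\le K\Big\}\prod_i\mathsf T_{J_i}(z_i)\Big]=\sum_uc_u\,z_1^{u_1}\cdots z_k^{u_k}.$$
4. Let $Y_u$ be the outcome with its $i$th reading moved to period $\sum_{l\le i}(du_l+e_l)$. Set $h=\sum_uc_uY_u$.
5. Return the difference of arm means of $h$, clipped to $[-1,1]$.

Every period used is at most $d(K+k)\le T$. We can now state the main result.

**Theorem 3 (Reach of an Experiment).** *There are absolute constants $c,C>0$ for which the following hold.*

*(i) Under Assumptions 1–3, for every outcome that reads at most $b$ bits, Algorithm 2 has root mean squared error at most*
$$5\exp\Big(3\Lambda-\frac{TM}{80L}\Big).$$
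*This remains true if each arm follows its own chain, satisfying Assumptions 2 and 3 with respect to its own stationary law.*

*(ii) If $L\ge CT$ and $L\Lambda\ge CTM$, then some finite-state model satisfying Assumption 3 and some outcome reading at most $b$ bits have $\mathcal R\ge c$. If also $M=T$, the effect in this model is not identified.*

*(iii) If $L\ge CT$, then some finite-state reversible model and some one-bit outcome have $\mathcal R\ge c\exp(-CTM/L)$.*

Parts (i) and (ii) locate the boundary of predictability at $L\Lambda\asymp T\min\{T,\log n\}$. Part (iii) shows that the exponent $TM/L$ has the correct order.

**Corollary 3.1 (Required Duration).** *Fix $0<\varepsilon<c$ and let $n\ge\varepsilon^{-2}$. The shortest experiment that guarantees root mean squared error $\varepsilon$ over this class has length*
$$T^*\asymp\min\Big\{L,\ \sqrt{L\Lambda}+\frac{L\Lambda}{\log n}\Big\},$$
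*with constants depending only on $\varepsilon$.*

For reversible dynamics with fixed $b$ and $\Gamma$, an experiment reaches horizon $T\log n$, up to constants, until it meets the identification limit $T^2$. Irreversibility caps the reach at order $\max\{T,\sqrt{TM/\sigma}\}$. Neither the number of hidden states nor the mixing time appears.

Averaging the estimators extends part (i) to convex combinations of $b$-bit outcomes. Any reading $g(X_t)\in[0,1]$ is an average of indicators. Hence average employment or average spending over any set of periods, scaled to $[0,1]$, is covered with $b=1$. The last sentence of part (i) covers interventions that continue through period $L$.

## 6. Illustration: Healthy Grocery Shopping

Consider logit choice with inertia, as in Dubé et al. (2010), at fixed prices. A household that last bought product $i$ next buys $j$ with probability $\exp(u_j+\gamma\mathbf 1\{i=j\})/Z_i$. With $\pi(i)\propto e^{u_i}Z_i$, the probability of the pair $(i,j)$ is symmetric. The model is therefore reversible under any distribution of the hidden parameters $(u,\gamma)$.

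Even without inertia, the usual index is biased. Suppose a household buys healthy bread in each quarter with a hidden probability $U$, which is uniform on $[0,1]$ in the historical population. Let $S=(X_1,\dots,X_4)$ and $Y=X_L$ with $L>4$. Then
$$h=E[Y\mid S]=\Big(1+\sum_{t=1}^4X_t\Big)\Big/6,\qquad E[R_h\mid H_0]=(2U-1)/6.$$
This index reports two thirds of every treatment effect. Theorem 1 detects the problem before any experiment is run, because $\operatorname{Cov}(R_h,\bar R_h)=1/108$. For the plain average of the four quarters the covariance is zero, which certifies that index for all treatments.

## 7. Conclusion, Limitations, and Future Research

Under reversible hidden dynamics, historical data determine whether surrogates are valid, how biased they can be, and how accurately a long-term effect can be estimated. For general dynamics, the required experiment length is governed by the single quantity $\Lambda$.

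These results replace the usual assumptions with different ones. They require time-homogeneous dynamics and overlap for the hidden state, and §4 requires a stationary panel of length $2L+1$. Reversibility can be refuted, since it forces $\operatorname{Cov}(\Phi,\bar\Phi)$ to be symmetric and positive semidefinite. By Remark 1 it cannot be confirmed from observational data, so $\sigma$ and $\Gamma$ should be treated as sensitivity parameters.

The constants in Theorem 3 are not optimized, and we have not evaluated the algorithms on field data. Finding the sharp constants and allowing for seasonality are natural next steps.

## References

S. Athey, R. Chetty, G. W. Imbens, and H. Kang. The surrogate index: Combining short-term proxies to estimate long-term treatment effects more rapidly and precisely. NBER Working Paper 26463, 2019.

A. C. Barato and U. Seifert. Thermodynamic uncertainty relation for biomolecular processes. *Physical Review Letters*, 114, 2015.

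D. Blackwell and L. Koopmans. On the identifiability problem for functions of finite Markov chains. *Annals of Mathematical Statistics*, 28, 1957.

T. K. Carne. A transmutation formula for Markov chains. *Bulletin des Sciences Mathématiques*, 109, 1985.

M. Crouzeix and C. Palencia. The numerical range is a $(1+\sqrt2)$-spectral set. *SIAM Journal on Matrix Analysis and Applications*, 38, 2017.

A. Datta and H. Zou. CoCoLasso for high-dimensional error-in-variables regression. *Annals of Statistics*, 45, 2017.

D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, III. *Annals of Statistics*, 19, 1991.

J.-P. Dubé, G. J. Hitsch, and P. E. Rossi. State dependence and alternative explanations for consumer inertia. *RAND Journal of Economics*, 41, 2010.

L. P. Hansen and J. A. Scheinkman. Back to the future: Generating moment implications for continuous-time Markov processes. *Econometrica*, 63, 1995.

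Y. Hu and S. Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics*, 51, 2023.

S. Huang, C. Wang, Y. Yuan, J. Zhao, and J. Zhang. Estimating effects of long-term treatments. arXiv:2308.08152, 2023.

T.-C. Hung and Y.-C. Chen. The proximal surrogate index: Long-term treatment effects under unobserved confounding. arXiv:2601.17712, 2026.

G. Imbens, N. Kallus, X. Mao, and Y. Wang. Long-term causal inference under persistent confounding via data combination. arXiv:2202.07234, 2022.

A. Juditsky and A. Nemirovski. Nonparametric estimation by convex programming. *Annals of Statistics*, 37, 2009.

N. Kaynar and D. Mitrofanov. Long-term policy impact estimation with causal structure learning. Working paper, n.d.

J. Liu and A. Ghassami. Causal inference for long-term effects from separate treatment and outcome data. arXiv:2612.00715, 2026.

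J. L. Massey. Minimal codewords and secret sharing. In *Sixth Joint Swedish–Russian Workshop on Information Theory*, 1993.

O. Netzer, J. M. Lattin, and V. Srinivasan. A hidden Markov model of customer relationship dynamics. *Marketing Science*, 27, 2008.

D. J. Newman and T. J. Rivlin. Approximation of monomials by lower degree polynomials. *Aequationes Mathematicae*, 14, 1976.

N. Ohga, S. Ito, and A. Kolchinsky. Thermodynamic bound on the asymmetry of cross-correlations. *Physical Review Letters*, 131, 2023.

A. Orlitsky, A. T. Suresh, and Y. Wu. Optimal prediction of the number of unseen species. *Proceedings of the National Academy of Sciences*, 113, 2016.

K. Osterwalder and R. Schrader. Axioms for Euclidean Green's functions. *Communications in Mathematical Physics*, 31, 1973.

R. L. Prentice. Surrogate endpoints in clinical trials: Definition and operational criteria. *Statistics in Medicine*, 8, 1989.

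A. Tran, A. Bibaut, and N. Kallus. Inferring the long-term causal effects of long-term treatments from short-term experiments. arXiv:2311.08527, 2023.

M. Uehara, H. Kiyohara, A. Bennett, V. Chernozhukov, N. Jiang, N. Kallus, C. Shi, and W. Sun. Future-dependent value-based off-policy evaluation in POMDPs. arXiv:2207.13081, 2022.

## Appendix

### A. Known Results

1. **Crouzeix–Palencia inequality.** For a bounded operator $A$ on a complex Hilbert space and a polynomial $p$,
$$\|p(A)\|\le(1+\sqrt2)\sup_{\|\varphi\|=1}|p(\langle A\varphi,\varphi\rangle)|.$$
2. **Chebyshev expansion.** If $Z_m$ is a simple random walk after $m$ steps, then $z^m=E\,\mathsf T_{|Z_m|}(z)$. The absolute coefficients of $\mathsf T_j$ sum to at most $3^j$, by the recursion $\mathsf T_{j+1}=2z\mathsf T_j-\mathsf T_{j-1}$.
3. **Two-point bound.** Suppose two scenarios have effects differing by $\delta$ and data laws within total variation distance $1/2$. Then every estimator has mean absolute error at least $\delta/4$ in one of them.

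### B. Proofs

**Proof of Theorem 1.** *Part (i).* Put $r=E[R_h\mid H_0]$ and $\bar r=E[\bar R_h\mid H_0]$. Assumption 1 gives
$$\tau-\tau_h=E[(f_1-f_0)(r-Er)].$$
Hence $\beta(h)\le\operatorname{sd}(r)$. Since $r$ is bounded, we may take $f_0=1$ and $f_1=1+\epsilon(r-Er)$ for small $\epsilon$. This shows that $\beta(h)=\operatorname{sd}(r)$.

The past and the future are independent given $H_0$, so $\kappa:=\operatorname{Cov}(R_h,\bar R_h)=\operatorname{Cov}(r,\bar r)$. If $\sigma=0$, then $\bar r=r$ and $\kappa=\beta(h)^2$.

In general,
$$1-\int\sqrt{p_zp_z^*}=\frac12\int\big(\sqrt{p_z}-\sqrt{p_z^*}\big)^2\le\sigma.$$
Integrating one step at a time, the forward and backward $L$-step laws from almost every state have Hellinger affinity at least $(1-\sigma)^L$. Their total variation distance is therefore at most $\sqrt{1-(1-\sigma)^{2L}}\le\sqrt{2\sigma L}$.

It follows that $|r-\bar r|\le\delta:=\operatorname{osc}(R_h)\sqrt{2\sigma L}$, and so $|\kappa_+-\beta(h)^2|\le\beta(h)\delta$. If $\beta(h)>0$, divide by $\kappa_+^{1/2}+\beta(h)$. If $\beta(h)=0$, then $\kappa=0$.

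*Part (ii).* For each $y$ and each $s$ of positive probability, put
$$G_{s,y}=\mathbf 1\{S=s\}\big(\mathbf 1\{Y=y\}-\Pr(Y=y\mid S=s)\big).$$
The conditional law is the same under every treatment exactly when $E[f(H_0)G_{s,y}]=0$ for all densities $f$ and all $s,y$. This is equivalent to $E[G_{s,y}\mid H_0]=0$ for all $s,y$.

If these conditional expectations vanish, the Markov property makes $G_{s,y}$ orthogonal to every function of $(\bar S,\bar Y)$. This is the stated conditional independence. Conversely, that independence and reversibility give
$$0=E[G_{s,y}\bar G_{s,y}]=\|E[G_{s,y}\mid H_0]\|^2.\qquad\square$$

**Proof of Theorem 2.** Put $r_h=E[R_h\mid H_0]-E[R_h]$ and $\omega_h=E[h^2\mid H_0]$. By reversibility and the Markov property, the objective in (1) equals
$$\|r_h\|^2+\|\omega_h\|/n.$$
It is continuous on the finite-dimensional space of functions on the support of $S$. It is coercive because $\|\omega_h\|\ge E[h^2]$. A minimizer $h$ therefore exists.

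*Upper bound.* The densities are nonnegative, so $\|f_1-f_0\|^2\le2\Gamma^2$. The squared bias is thus at most $2\Gamma^2\|r_h\|^2$. Also $E_w[h^2]=E[f_w\omega_h]\le\Gamma\|\omega_h\|$, so the variance is at most $2\Gamma\|\omega_h\|/n$. Their sum is at most $2\Gamma^2\rho_n^2$.

*Lower bound.* Assume $\rho_n>0$. Let $\psi=\omega_h/\|\omega_h\|$ if $h\ne0$, and $\psi=1$ otherwise. In both cases the first-order condition reads
$$E[r_hg]=E[\psi hg]/n\quad\text{for every function }g(S).$$
Consequently,
$$E[r_h\mid S]=\frac{h\,E[\psi\mid S]}n,\qquad E[r_hY]=\|r_h\|^2+\frac{E[\psi h^2]}n=\rho_n^2.\tag{2}$$

Let $\varphi=r_h/\rho_n$, with positive and negative parts $\varphi_\pm$. Then $\|\varphi\|\le1$ and $E\varphi_+=E\varphi_-\le1/2$. Define
$$f^\pm=a+(\psi+\varphi_\pm)/2,\qquad a=1-(E\psi+E\varphi_+)/2\in[1/4,1].$$
These are densities with $\|f^\pm\|\le2$ and $f^+-f^-=\varphi/2$. By (2), the scenarios $(f_0,f_1)=(f^-,f^+)$ and $(f^-,f^-)$ have effects $\rho_n/2$ and $0$.

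Under $f^\pm$, the record $S$ has density $q^\pm=E[f^\pm\mid S]\ge E[\psi\mid S]/2$ relative to its observational law. Using (2) again,
$$\chi^2(q^+\,\|\,q^-)=E\left[\frac{h^2E[\psi\mid S]^2}{4n^2\rho_n^2\,q^-}\right]\le\frac{E[\psi h^2]}{2n^2\rho_n^2}\le\frac1{2n}.$$
The two experiments thus have Kullback–Leibler divergence at most $1/2$. Pinsker's inequality and the two-point bound give $\mathcal R\ge\rho_n/8$. $\square$

**Proof of Proposition 1.** The algorithm uses $(p+1)^2+2(p+1)+2p\le(p+3)^2$ sample means of variables in $[0,1]$. By Hoeffding's inequality, with probability at least $1-\alpha$ all observational means are accurate to $\eta_N$ and all experimental means to $\eta_n$.

On this event the empirical cross-covariance is entrywise within $3\eta_N$ of $G=\operatorname{Cov}(\Phi,\bar\Phi)$. The matrix $G$ is the covariance matrix of $E[\Phi\mid H_0]$, so it is positive semidefinite. Hence $\tilde G$ is entrywise within $6\eta_N$ of $G$. Theorem 1 then gives, for every $a$,
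$$\beta(h_a)^2\le v^\top\tilde Gv+6\eta_N\|v\|_1^2\le\beta(h_a)^2+12\eta_N\|v\|_1^2.$$
The bias of $h_a$ is at most $\sqrt2\,\Gamma\beta(h_a)$, and its sampling error is at most $2\eta_n\|a\|_1$. Both inequalities follow. $\square$

**Lemma 1.** *Suppose Assumption 3 holds with $\sigma\le1/2$. For all integers $d\ge1$ and $j\ge0$, the operator norm on $L^2(\pi)$ satisfies*
$$\|\mathsf T_j(P^d)\|\le3\exp\big(j\sqrt{2\sigma d}\big).$$

**Proof of Lemma 1.** Let $\mu$ be the law of $(H_0,H_1)$ and $\mu^\top$ the law of $(H_1,H_0)$. Write $E_s$ for expectation when $(H,H')$ has law $(\mu+\mu^\top)/2$. Let $a=\mathrm d(\mu-\mu^\top)/\mathrm d(\mu+\mu^\top)$. Then
$$E_s[a\mid H]=0,\qquad E_s[a^2\mid H]\le\sigma.$$

Take a complex function $\varphi$ with $\|\varphi\|=1$, and write $z=\langle P\varphi,\varphi\rangle=\xi+i\zeta$. With a star denoting complex conjugation,
$$\xi=E_s[\varphi(H)^*\varphi(H')],\qquad i\zeta=E_s\big[a\,\varphi(H)^*\big(\varphi(H')-\xi\varphi(H)\big)\big].$$
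Since $E_s|\varphi(H')-\xi\varphi(H)|^2=1-\xi^2$, Cauchy–Schwarz gives $\zeta^2\le\sigma(1-\xi^2)$. Because $\sigma\le1/2$, this implies $\zeta^2\le2\sigma(1-|z|^2)$.

Put $w=z^d$, and note that $|z|\le1$. We have $|\sin d\theta|\le d|\sin\theta|$ and $1-|z|^{2d}\ge d|z|^{2d-2}(1-|z|^2)$. Therefore
$$(\operatorname{Im}w)^2\le d^2|z|^{2d-2}\zeta^2\le2\sigma d\,(1-|w|^2).$$
Write $w=\cos(u+iv)$ with $u,v$ real. Then
$$(\operatorname{Im}w)^2=\sin^2u\,\sinh^2v,\qquad 0\le1-|w|^2=\sin^2u-\sinh^2v.$$
If $\sin u=0$, then $v=0$. Otherwise $v^2\le\sinh^2v\le2\sigma d$. In both cases,
$$|\mathsf T_j(z^d)|=|\cos j(u+iv)|\le e^{j\sqrt{2\sigma d}}.$$
The Crouzeix–Palencia inequality completes the proof. $\square$

**Proof of Theorem 3(i).** If $K<k$, then $M<5b$. If $\sigma>1/2$, then $\Lambda>L/2$. In either case the claimed bound exceeds $2$, while the error is at most $2$. We may therefore assume $K\ge k$ and $\sigma\le1/2$.

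*Step 1: Operator representation.* Fix an arm and its kernel $P$. Let $D_{i,a}$ be multiplication by $\mathbf 1\{g_i(x(\cdot))=a\}$. For polynomials $p_1,\dots,p_k$, define
$$\Psi(p_1,\dots,p_k)=\sum_{a_1,\dots,a_k}F(a_1,\dots,a_k)\,P^{e_1}p_1(P^d)D_{1,a_1}\cdots P^{e_k}p_k(P^d)D_{k,a_k}\mathbf 1.$$
The Markov property gives
$$E[Y\mid H_0]=\Psi(z^{m_1},\dots,z^{m_k}),\qquad E[Y_u\mid H_0]=\Psi(z^{u_1},\dots,z^{u_k}).$$
The second identity also holds when reading times coincide, since $X_t$ is a function of $H_t$. Put $J=\sum_iJ_i$. Multilinearity and the Chebyshev expansion yield
$$E[Y-h\mid H_0]=E\big[\mathbf 1\{J>K\}\,\Psi(\mathsf T_{J_1},\dots,\mathsf T_{J_k})\big],\tag{3}$$
where the expectation on the right is over the $J_i$.

*Step 2: Bias.* Put $v=\sqrt{2\sigma d}$. The operators $P$ and $D_{i,a}$ are contractions, so Lemma 1 gives
$$\|\Psi(\mathsf T_{J_1},\dots,\mathsf T_{J_k})\|\le2^b3^ke^{vJ}.$$
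We have $Ee^{sJ_i}\le2e^{s^2m_i/2}$ and $\sum_im_i\le L/d$. For every $\lambda\ge0$, it follows that
$$E[\mathbf 1\{J>K\}e^{vJ}]\le e^{-\lambda K}Ee^{(v+\lambda)J}\le2^k\exp\big(-\lambda K+(v^2+\lambda^2)L/d\big).$$
Choose $\lambda=Kd/(2L)$, and use $d\ge T/(4K)$ and $k\le b$. Then (3) gives
$$\|E[Y-h\mid H_0]\|\le12^b\exp\Big(2\sigma L-\frac{KT}{16L}\Big).$$
The bias in this arm is at most $\Gamma$ times the right side. Since $K\ge M/5-1$ and $\log12<3$, the total bias of the two arms is at most $3\exp(3\Lambda-TM/(80L))$.

*Step 3: Variance.* We have $|h|\le\sum_u|c_u|\le3^K\le n^{1/4}$. The standard deviation of the difference of arm means is therefore at most $2n^{-1/4}\le2\exp(-TM/(80L))$. Clipping cannot increase the error. No step required the arms to share a kernel. $\square$

**Lemma 2.** *Suppose a model makes a move in each period independently with probability $B\le M/(2T)$. Let $f^0,f^1$ be densities of norm at most $\Gamma$ whose outcome means differ by $\delta>0$. Suppose their records can be coupled to agree whenever the first $T$ periods contain at most $4M$ moves. Then $\mathcal R\ge\delta/4$. If $M=T$, the effect is not identified.*

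**Proof of Lemma 2.** Compare the scenarios $(f^0,f^1)$ and $(f^0,f^0)$. If $M=T$, their data laws are equal. Otherwise $M=\log n$, and more than $4M$ moves occur with probability at most
$$e^{-4M}(1+(e-1)B)^T\le e^{-3M}=n^{-3}.$$
The data laws are then within total variation distance $n^{-2}$. Apply the two-point bound. $\square$

**Proof of Theorem 3(ii).** We give one construction for each term of $\Lambda$. Each has a parameter $1\le q\le M$ and a move probability
$$B\le C_0M^2/(qL),\tag{4}$$
where $C_0$ is absolute. Each state contains a permanent fair bit $U$.

*Step 1: Walkers.* The first two constructions use $q$ walkers, each on its own cycle of $300\ell$ sites, where $\ell=\lceil5000M/q\rceil$. A move shifts a uniformly chosen walker by one site in a uniformly chosen direction. This chain is reversible with respect to the uniform law.

Each cycle has a *window* of $\ell$ consecutive sites. Call a walker *remote* if its distance from the window exceeds $\ell$. Under the uniform law, the walkers are independently remote with probability $0.99$.

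Suppose $B\le1/2$, as Step 5 will verify. A single walker is then a Markov chain with eigenvalues
$$1-\frac Bq\Big(1-\cos\frac{2\pi j}{300\ell}\Big)\in\Big[0,\ \exp\Big(-\frac{8Bj^2}{q(300\ell)^2}\Big)\Big],\qquad|j|\le150\ell.$$
By Fourier inversion there is an absolute $C_1$ with the following property. After at least $C_1q\ell^2/B$ periods, from any start, the walker is in its window with probability at least $1/600$.

Put $k_0=3000$ and $B=2k_0C_1q\ell^2/L$. Then (4) holds. For $C\ge k_0$, a gap of $\lfloor L/k_0\rfloor$ periods suffices for the preceding bound.

*Step 2: The overlap term.* Take $q=\max\{1,\lfloor\min(\log\Gamma,M)\rfloor\}$. Set
$$X_t=U\cdot\mathbf 1\{\text{at least }q/1200\text{ walkers are in their windows}\},\qquad Y=X_L.$$
Let $f^u$ condition the stationary law on $U=u$ and on all walkers being remote. Then $\|f^u\|^2=2(0.99)^{-q}\le\Gamma^2$.

A nonzero observation requires at least $q\ell/1200>4M$ moves. At time $L$ the expected fraction of walkers in their windows is at least $1/600$. Hence $Y=1$ with probability at least $1/1200$ under $f^1$, while $Y=0$ under $f^0$.

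*Step 3: The outcome term.* Take $q=\lfloor\min(b/(2k_0),M)\rfloor$, provided it exceeds a sufficiently large absolute constant. We hide $U$ with a linear secret-sharing scheme (Massey 1993).

At most $2^{0.47q}$ binary vectors have weight at most $q/10$. By a union bound, some $\lfloor q/2\rfloor\times q$ binary matrix annihilates none of the nonzero ones. Let $\mathcal C$ be its row space. Any set of at most $q/10$ coordinates of a uniform element of $\mathcal C$ then consists of independent fair bits. The Hamming balls of radius $q/10$ around $\mathcal C$ cover at most $2^{0.97q}$ points, so some vector $z$ lies outside all of them.

Give the walkers permanent labels $(Z_1,\dots,Z_q)$, uniform on $\mathcal C+Uz$ and independent of their positions. Let $X_t$ display $Z_i$ when walker $i$ is in its window, and a blank otherwise. Let $f^u$ condition on $U=u$ and on at most $q/20$ walkers being non-remote. Markov's inequality gives $\|f^u\|^2\le2/0.8\le\Gamma^2$.

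With at most $4M$ moves, at most $q/20+4M/\ell\le q/10$ labels are displayed. Given the motion of the walkers, these labels have the same law under $f^0$ and $f^1$. This supplies the coupling required by Lemma 2.

Read $X_t$ at the periods $j\lfloor L/k_0\rfloor$ for $j=1,\dots,k_0$. This uses $k_0q\log_23\le b$ bits. Let $Y=1$ if the displayed labels agree with no element of $\mathcal C$, and $Y=0$ otherwise. Under $f^0$ we have $Y=0$.

Each walker is missed by all readings with probability at most $(1-1/600)^{3000}<0.01$. With probability at least $0.9$, at most $q/10$ walkers are missed. On that event $Y=1$ under $f^1$, because the label vector is at distance more than $q/10$ from $\mathcal C$.

*Step 4: The irreversibility term.* Take $q=\min(\sigma L/128,M)$, provided $q\ge1$. Put
$$D=\lceil16M\rceil,\qquad B=\frac{D^2}{2qL},\qquad\eta=\frac{16q}D\le1.$$
Use one walker on a cycle of $16D$ sites. A move goes forward with probability $(1+\eta)/2$ and backward otherwise. The stationary law is uniform, and the irreversibility is $B\eta^2=128q/L\le\sigma$.

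Let $X_t=U\cdot\mathbf 1\{\text{the walker is in }[10D,14D)\}$ and $Y=X_L$. Let $f^u$ condition on $U=u$ and on a start in $[0,8D)$, so that $\|f^u\|^2=4$. A nonzero observation requires more than $2D>4M$ moves.

The displacement after $L$ periods has mean $8D$ and variance at most $D^2/2$. The walker starts in $[3D,5D)$ with probability $1/4$. Independently, its displacement is within less than $D$ of its mean with probability at least $1/2$. The outcome means therefore differ by at least $1/8$.

*Step 5: Conclusion.* Choose the available construction with the largest $q$. Then $q\ge c_0\min(\Lambda,M)$ for an absolute $c_0>0$. Indeed, one term of $\Lambda$ is at least $\Lambda/3$. If its construction is unavailable, then $\min(\Lambda,M)$ is bounded by an absolute constant, and Step 2 suffices.

The hypotheses now give $qL\ge c_0CTM$. For $C$ large, (4) yields $B\le M/(2T)\le1/2$. Lemma 2 applies with $\delta\ge1/1200$. $\square$

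**Proof of Theorem 3(iii).** Use the construction of Step 4 with $q=\max\{1,D^2T/(ML)\}$. Since $D\le17M$, we have $q\le M$ whenever $L\ge289T$. Also $B\le M/(2T)$.

Keep $B$, but replace $\eta$ by $0$, which makes the model reversible. The Kullback–Leibler divergence of the biased path law from the unbiased one is at most $LB\eta^2=128q$. Under $f^1$, the event $Y=1$ has probability at least $1/8$ for the biased walk. Let $\delta$ be its probability for the unbiased walk. Data processing gives
$$\tfrac18\log(1/\delta)\le128q+\log2.$$
Since $q\le1+289TM/L$, Lemma 2 proves the claim. $\square$

**Proof of Corollary 3.1.** If $T$ exceeds a sufficiently large multiple of $\sqrt{L\Lambda}+L\Lambda/\log n$, then Theorem 3(i) gives error at most $\varepsilon$, because $\Lambda\ge1$. If $T=L$, the difference of outcome means has error at most $n^{-1/2}\le\varepsilon$.

Conversely, suppose $T$ is below a sufficiently small multiple of the stated minimum. Then $L\ge CT$, and either $L\Lambda\ge CT^2$ or $L\Lambda\ge CT\log n$. Theorem 3(ii) gives $\mathcal R\ge c>\varepsilon$. $\square$
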